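# Uniqueness of phase retrieval for disconnected supports with overlapping cross correlations

Claude

*Autonomous unpublished manuscript*

The separation condition of Crimmins and Fienup is replaced by a weaker condition that is necessary and sufficient for their description of the solutions to hold for all functions with nonzero end parts. For $N$ nonzero parts placed in cells of a grid of length $L$, with $N$ and $L/N$ large, the description is shown to hold for all but about the square root of the number of possible supports, even among solutions occupying any fixed multiple of $N$ unspecified cells.

## INTRODUCTION

In one-dimensional phase retrieval one seeks a function $f$ given only the modulus of

$$F(u)=\int_{-\infty}^{\infty}f(x)e^{-iux}\,dx,$$

or, what is the same, given its autocorrelation. The unknown functions in this paper are complex valued, square integrable, and of compact support.

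Hofstetter [1] and Walther [2] proved that two such solutions differ by the flipping of nonreal zeros of $F$. Greenaway [3] proposed using a gap in the support to rule out these flips. Crimmins and Fienup [4] considered functions with a nonzero part in each of $N$ known intervals. They proved that only zeros common to the transforms of all the parts can be flipped, provided that no cross correlation of two different parts meets any other term of the autocorrelation. This separation condition allows the intervals to fill at most a fraction $1/(N-1)$ of their span.

Later results on such supports mostly retain a condition of this kind or restrict the values of $f$. Ranieri *et al.* [5] proved uniqueness for $N\ne6$ real point masses whose mutual distances are all different. Jaganathan *et al.* [6] proved that a sequence whose support is not an arithmetic progression is the unique sparsest solution, but only for almost all values of its entries. Xia and Xu [7] treated indicator functions of unknown intervals.

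This paper gives two extensions of the theorem of Ref. 4. Like that theorem, they require no genericity of the values of $f$. The first determines exactly the unions of intervals on which the conclusion holds for every $f$ whose two end parts are nonzero. The second concerns $N$ nonzero parts on a grid. For nearly every support of sufficiently small fixed density and large $N$, it removes both the separation condition and the assumption that the support is known. The other solution need only occupy at most a fixed multiple of $N$ cells of the same grid.

## EQUIVALENT SOLUTIONS

Capital letters denote Fourier transforms, continued to entire functions of $w$. Put $\tilde f(x)=\overline{f(-x)}$. Its transform is $F^*(w)=\overline{F(\bar w)}$. We call $g$ a *solution* if $|G|=|F|$ on the real line, that is, if $GG^*=FF^*$. The solutions $Cf(x+c)$ and $C\tilde f(x+c)$, with $c$ real and $|C|=1$, are *equivalent* to $f$. We say that $f$ is *unique* in a class if every solution in that class is equivalent to $f$.

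We use the zero-flipping theorem [1,2] in the following form. If $f\not\equiv0$ and $g$ is a solution, then $G/F$ equals

$$\Phi(w)=Ce^{icw}\prod_{z\in B_0}\left(\frac{1-w/\bar z}{1-w/z}\right)^{\alpha(z)},\tag{1}$$

where $c$ is real, $|C|=1$, $B_0$ is the set of poles of $G/F$, all of which are nonreal, and $\alpha(z)$ is the order of the pole $z$.

## THE THEOREMS

Let $I_n=[a_n,b_n]$, $n=1,\dots,N$, be $N\ge2$ disjoint intervals of lengths $\ell_n>0$, numbered from left to right, and let $A$ be their union. For $f$ vanishing outside $A$, let $f_n$ be its part in $I_n$, and let $B$ be the set of nonreal points at which all the $F_n$ vanish. Two intervals *overlap* if they share an interior point.

*End Condition:*

(E1) $I_1+I_N$ does not overlap $I_m+I_n$ unless $\{m,n\}=\{1,N\}$.

(E2) Every gap $a_{n+1}-b_n$ is at least $\min(\ell_1,\ell_N)$.

The separation condition of Ref. 4 requires $I_j-I_k$, for $j\ne k$, to be disjoint from every $I_m-I_n$ with $(m,n)\ne(j,k)$. It implies (E1), by comparison of $I_m-I_1$ with $I_N-I_n$. It implies (E2), by comparison of $I_{n+1}-I_n$ with $I_1-I_1$.

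The converse is far from true. For integers $j$, define the *cells*

$$J_j=[j-\tfrac14,\;j+\tfrac14].$$

The $N$ cells with $j=0,2,4,\dots,2N-4$ and $j=2N-3$ satisfy the end condition, because a sum of even numbers cannot equal $2N-3$. They fill more than a quarter of their span for every $N$, and $N-2$ of their cross correlations fall on a single interval.

**Theorem 1:** The following statements are equivalent.

(i) $A$ satisfies the end condition.

(ii) Whenever $f$ and $g$ vanish outside $A$, $f_1\not\equiv0$, $f_N\not\equiv0$, and $g$ is a solution, there is a function $\Phi$ of the form (1), with $B_0\subseteq B$, such that either

$$G_n=\Phi F_n,\qquad n=1,\dots,N,\tag{a}$$

or

$$G_1^*=\Phi F_N,\qquad G_N^*=\Phi F_1,\qquad f_n\equiv g_n\equiv0\ \text{ for }1<n<N.\tag{b}$$

(iii) Every $f$ vanishing outside $A$ with $f_1\not\equiv0$, $f_N\not\equiv0$, and $B=\emptyset$ is unique among functions vanishing outside $A$.

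The proof is in Appendix A. When all the $f_n$ are nonzero, (b) can occur only for $N=2$, and (ii) gives the conclusion of Ref. 4.

If all the parts are nonzero, then for most supports on a grid even the end condition can be dropped. A *pattern* is a set $S\subseteq\{0,\dots,L\}$ of $N$ integers that contains $0$ and $L$. Take the $I_n$ to be the cells $J_j$, $j\in S$. We say that $f$ *has pattern* $S$ if it vanishes outside $A$ and none of its $N$ parts is identically zero.

Fix $\lambda\ge1$. Call $S$ *regular* if the following holds for every $f$ with pattern $S$: each solution that vanishes outside some union of at most $\lambda N$ cells, wherever located, is equivalent to a function $g$ that vanishes outside $A$ and satisfies (a), with $\Phi$ as in Theorem 1. Let $E_\lambda(L,N)$ be the number of patterns that are not regular.

**Theorem 2:** For every $\lambda\ge1$ and $0<\epsilon<1/2$ there is a number $N_0$ such that, if $N\ge N_0$ and $L\ge N_0N$, then

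$$(L/N)^{(1/2-\epsilon)N}\le E_\lambda(L,N)\le (L/N)^{(1/2+\epsilon)N}.$$

The proof is in Appendix B. There are $\binom{L-1}{N-2}\ge(L/N)^{N-2}$ patterns in all. If $B=\emptyset$, then (a) makes $g$ equivalent to $f$. Taking $\epsilon=1/12$ and $N_0\ge24$, we obtain the following corollary.

**Corollary:** For every $\lambda\ge1$ there is a number $N_0$ such that, if $N\ge N_0$ and $L\ge N_0N$, all but a fraction at most $(N/L)^{N/3}$ of the patterns have this property: every $f$ with that pattern and with $B=\emptyset$ is unique among functions occupying at most $\lambda N$ cells.

If $f$ is constant on each cell, then $B=\emptyset$ automatically. Thus, on these same patterns, *every* complex sequence with support exactly $S$ is determined by its autocorrelation, up to equivalence, among sequences with at most $\lambda N$ nonzero entries.

## CONCLUSIONS

For a known support and nonzero end parts, the end condition is exactly what is needed. For a grid, the separation condition forces $N(N-1)/2\le L$, whereas Theorem 2 permits $N$ proportional to $L$ and gives the correct exponent for the number of exceptional supports.

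For $N\ge4$, the necessity of the end condition depends on allowing interior parts of $f$ to vanish. Indeed, the $\binom{L-3}{N-4}$ patterns containing $1$ and $L-1$ all violate (E1), yet by Theorem 2 most of them are regular when $N$ and $L/N$ are large.

Theorem 2 requires both functions to lie on the grid, and its proof gives a very large $N_0$. Neither theorem addresses stability under noise or efficient reconstruction.

## APPENDIX A. PROOF OF THEOREM 1

We work inward from the end of the autocorrelation, as Fienup [8] and Crimmins [9] did for discrete two-dimensional objects. Equation (3) and the use of a factorization such as Eq. (6) come from Ref. 4.

Let $H$ be the transform of a compactly supported integrable function $h$. We say that $H$ is *carried* by a set if $h$ vanishes outside it. For $h\not\equiv0$, let $\tau(H)$ be the right endpoint of the support of $h$. Titchmarsh's convolution theorem [10] states that

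$$\tau(HK)=\tau(H)+\tau(K).$$

In particular, $\tau(HH^*)$ is the diameter of the support of $h$.

Applying (E1) to $I_2+I_N$ and to $I_1+I_{N-1}$ gives

$$a_2-b_1\ge\ell_N,\qquad a_N-b_{N-1}\ge\ell_1.\tag{2}$$

### Part 1: (i) implies (ii)

It suffices to obtain (a) or (b) with a meromorphic $\Phi$ satisfying $\Phi\Phi^*=1$. The zero-flipping theorem, applied to one nonzero part, then gives the form (1). Moreover $B_0\subseteq B$, because every $\Phi F_n$ is entire. Replacing $A,f,g$ by $-A,\tilde f,\tilde g$ if necessary, we may assume that $\ell_N\le\ell_1$.

By (2), every $I_m-I_n$ other than $I_N-I_1$ lies in $(-\infty,a_N-b_1]$. Comparing the autocorrelations on $I_N-I_1$ gives

$$G_NG_1^*=F_NF_1^*\not\equiv0.\tag{3}$$

Thus $g_1$ and $g_N$ are nonzero. Define

$$X=GG_1^*-FF_1^*=\sum_{m<N}(G_mG_1^*-F_mF_1^*),$$

$$Y=G_NG^*-F_NF^*=\sum_{n>1}(G_NG_n^*-F_NF_n^*).$$

By Eq. (3),

$$X\,F_NF^*+Y\,GG_1^*=GG^*G_NG_1^*-FF^*F_NF_1^*=0.\tag{4}$$

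We claim that $Y$ is carried by $(-\infty,\ell_N]$. Suppose that $Y\not\equiv0$, so that also $X\not\equiv0$. By Titchmarsh's theorem and Eq. (3),

$$\tau(F_NF^*)=\tau(F_NF_1^*)=\tau(G_NG_1^*)=\tau(GG_1^*).$$

Hence Eq. (4) gives $\tau(X)=\tau(Y)=t$, say. Now $X$ is carried by the union of the $I_m-I_1$, $m<N$, and $Y$ by the union of the $I_N-I_n$, $n>1$. For small $\eta>0$, one interval from each family must contain $(t-\eta,t]$. For these indices $I_m+I_n$ overlaps $I_1+I_N$. By (E1), $m=1$ and $n=N$. Thus $t\in I_N-I_N$, and the claim follows.

The term $n=N$ of $Y$ is carried by $[-\ell_N,\ell_N]$. By (2) and $\ell_N\le\ell_1$, the other terms are carried by $[\ell_N,\infty)$. Their sum must therefore vanish:

$$G_N\sum_{1<n<N}G_n^*=F_N\sum_{1<n<N}F_n^*.\tag{5}$$

Put $\Psi=G_N/F_N$ and $H=F-F_N$. Equations (3) and (5) give $G=\Psi F_N+H/\Psi^*$. Substituting this into $GG^*-FF^*=0$ and multiplying by $\Psi\Psi^*$, we find

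$$(\Psi\Psi^*-1)(G_NG_N^*-HH^*)=0.\tag{6}$$

One of these two meromorphic factors vanishes identically.

*Case I: $\Psi\Psi^*=1$.* Then $G=\Psi F$, so that

$$\sum_{n=1}^N(F_NG_n-G_NF_n)=0.$$

The $n$th term is carried by $I_N+I_n$. By (E2), no two of these intervals overlap. Every term therefore vanishes, and (a) holds with $\Phi=\Psi$.

*Case II: $G_NG_N^*=HH^*$.* The support of $f-f_N$ then has the same diameter as that of $g_N$, which is at most $\ell_N\le a_2-b_1$. Since $f_1\not\equiv0$, this forces $f_n\equiv0$ for $1<n<N$. By Eq. (5) the same is true of $g_n$. Thus $H=F_1$, and $\Phi=G_N^*/F_1$ satisfies $\Phi\Phi^*=1$. Equation (3) gives $G_1^*=F_N/\Phi^*=\Phi F_N$, which proves (b).

### Part 2: (ii) implies (iii)

If $B=\emptyset$, then $\Phi=Ce^{icw}$. Either $G=\Phi F$ or $G^*=\Phi F$, so $g$ is equivalent to $f$.

### Part 3: (iii) implies (i)

We use the familiar device of reflecting one factor of a convolution [11]. Let $\delta_x$ be the unit mass at $x$, and let $\chi$ be the indicator function of a sufficiently short interval centered at $0$. For any finite sum $\mu$ of point masses, the functions

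$$f=\chi*\mu*(\delta_0+2\delta_s),\qquad g=\chi*\mu*(2\delta_0+\delta_s)\tag{7}$$

have the same Fourier modulus. In the examples below they consist of disjoint bumps of positive heights at the same points. They can then be equivalent only if their lists of heights, read from left to right, are equal or are reverses of each other. If some $I_n$ contains exactly one bump, then $F_n$ has only real zeros and $B=\emptyset$.

*Case I: (E1) fails.* There are points $x$, $x+s$, $x+t$, $x+s+t$ interior to $I_1$, $I_m$, $I_n$, $I_N$, respectively, with $\{m,n\}\ne\{1,N\}$. A small change in $s$ and $t$ makes them distinct. Take $\mu=\delta_x+3\delta_{x+t}$. At the four points in the order just listed, the heights are $(1,2,3,6)$ for $f$, $(6,3,2,1)$ for its reflection, and $(2,1,6,3)$ for $g$. Hence $g$ is not equivalent to $f$. Some interval contains exactly one bump, since otherwise $I_1$ and $I_N$ would contain two each and $\{m,n\}$ would be $\{1,N\}$. Thus (iii) fails.

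*Case II: (E1) holds and (E2) fails at the gap after $I_n$.* By (2), $2\le n\le N-2$. Choose $s<\min(\ell_1,\ell_N)$ slightly larger than this gap. Choose $x$ and $x+s$ interior to $I_1$, and $y$ and $y+s$ interior to $I_N$. Choose $p$ interior to $I_n$ with $p+s$ interior to $I_{n+1}$. With $\mu=\delta_x+\delta_p+3\delta_y$, the heights are $(1,2,1,2,3,6)$ for $f$ and $(2,1,2,1,6,3)$ for $g$. Since $I_n$ contains exactly one bump, (iii) fails again. This proves Theorem 1.

## APPENDIX B. PROOF OF THEOREM 2

For the upper bound we show that a pattern that is not regular can be described by about $N/2$ positions and $O(N)$ further bits. The remaining positions are read off one after another from the first unexplained term of the autocorrelation, in the spirit of the backtracking method of Skiena *et al.* [12]. The unknown values of the parts are handled by a lemma that adapts the counting of zero patterns of polynomials [13,14].

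### Part 1: A counting lemma

Let $\mathbb K$ be an algebraic closure of the field of meromorphic functions on the plane. The *order* of a Laurent polynomial in $t$ over $\mathbb K$ is its least exponent. The zero polynomial has order $+\infty$.

**Lemma:** To each sequence $\sigma$ of fewer than $h$ integers, including the empty one, assign a Laurent polynomial $R_\sigma$ whose coefficients are polynomials of degree at most $2$ in $\xi\in\mathbb K^m$. Say that $\xi$ *produces* the integers $(\nu_1,\dots,\nu_h)$ if, for every $i$, the polynomial $R_{(\nu_1,\dots,\nu_{i-1})}$ evaluated at $\xi$ has order $\nu_i$. Then at most $2^m\binom{m+h}{h}$ sequences are produced.

*Proof.* We use Bézout's inequality [13]: if a polynomial of degree at most $2$ does not vanish identically on an irreducible affine variety $Z$ of dimension $d$, then its zeros on $Z$ form a union, possibly empty, of irreducible varieties of dimension $d-1$ whose degrees total at most $2\deg Z$.

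We show by induction on $d+h$ that, for any assignment, the points of such a $Z$ produce at most $2^d\binom{d+h}{h}\deg Z$ sequences. This is clear if $h=0$ or if $R_\emptyset$ vanishes on $Z$. Otherwise let $p$ be the lowest coefficient of $R_\emptyset$ that is not identically zero on $Z$.

The points with $p\ne0$ all have the same $\nu_1$. By induction they produce at most $2^d\binom{d+h-1}{h-1}\deg Z$ sequences. There are no points with $p=0$ if $d=0$. If $d>0$, those points produce at most $2^{d-1}\binom{d-1+h}{h}\cdot2\deg Z$ sequences, by Bézout's inequality and induction. Adding gives the asserted bound. The lemma is the case $Z=\mathbb K^m$.

### Part 2: Reduction to polynomials

Suppose that $S$ is not regular, and choose $f$ and a solution $g$ that show this. Let $\varphi_j$ and $\gamma_j$ be the transforms of the parts of $f$ and $g$ in $J_j$, translated to $J_0$. The intervals $[k-\frac12,k+\frac12]$ do not overlap, so equality of the autocorrelations means that

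$$\sum_j\varphi_{j+k}\varphi_j^*=\sum_j\gamma_{j+k}\gamma_j^*\qquad\text{for every integer }k.$$

The largest $k$ giving a nonzero sum is $L$. After an integer translation, the first and last cells occupied by $g$ are therefore $J_0$ and $J_L$. The polynomials

$$U=\sum_j\varphi_jt^j,\quad V=\sum_j\varphi_{L-j}^*t^j,\quad P=\sum_j\gamma_jt^j,\quad Q=\sum_j\gamma_{L-j}^*t^j$$

all have order $0$ and degree $L$, and

$$UV=PQ.\tag{8}$$

*Neither $P$ nor $Q$ is a scalar multiple of $U$ or $V$.* To see this, suppose that $P=\Phi U$. Then $\Phi=\gamma_0/\varphi_0$ is meromorphic, $Q=\Phi^*V$, and $\Phi\Phi^*=1$ by Eq. (8). As in Appendix A, (a) follows, contrary to the choice of $g$. Replacing $g(x)$ by the equivalent function $\overline{g(L-x)}$ interchanges $P$ and $Q$, so $Q$ is not a multiple of $U$ either. By Eq. (8), if one of $P,Q$ were a multiple of $V$, the other would be a multiple of $U$.

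Write $\mathbf x=(U,V,P,Q)=\sum_j\mathbf x_jt^j$, with $\mathbf x_j\in\mathbb K^4$. Let

$$W=\{j:\mathbf x_j\ne0\},\qquad n=|W|\le4\lambda N.$$

Then $S\subseteq W$ and $W=L-W$. For $\Gamma\subseteq W$ put

$$\mathbf x_\Gamma=\sum_{j\in\Gamma}\mathbf x_jt^j=(U_\Gamma,V_\Gamma,P_\Gamma,Q_\Gamma).$$

Define a symmetric bilinear form on quadruples by

$$\beta(\mathbf y,\mathbf y')=y_1y_2'+y_2y_1'-y_3y_4'-y_4y_3'.$$

Equation (8) says that $\beta(\mathbf x,\mathbf x)=0$.

### Part 3: Clusters

Fix $k=\lceil32\lambda/\epsilon\rceil$. From here on, $c$ denotes constants depending only on $\lambda$ and $\epsilon$.

For a set $\Delta=-\Delta$ of integers, join $i,j\in W$ when $i-j\in\Delta$, and call the connected components of this graph $\Delta$-*components*. Starting from $\Delta_0=\{0\}$, define successively:

- $D_r$, the set of sums of $k$ elements of $\Delta_r$, with repetition allowed;
- $\Sigma_r$, the set of orders of the nonzero elements of the $\mathbb K$-span of $\{t^iU,t^iV,t^iP,t^iQ:i\in D_r\}$;
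- $\Delta_{r+1}=\Sigma_r-\Sigma_r$.

Since $t^iU$ has order $i$, we have $0\in\Delta_r\subseteq D_r\subseteq\Sigma_r\subseteq\Delta_{r+1}$. Polynomials of distinct orders are linearly independent, so $|\Sigma_r|\le4|D_r|$. Also $\Sigma_r\subseteq[\min D_r,\max D_r+L]$. It follows that for $r\le k$ all these sets have at most $c$ elements and lie in $[-cL,cL]$.

The number of $\Delta_r$-components starts at $n$ and does not increase with $r$. For some $r<k$ it therefore falls by at most $n/k$ from $r$ to $r+1$. Fix such an $r$, and write $D=D_r$, $\Sigma=\Sigma_r$, and $\Delta=\Delta_{r+1}$.

Call the $\Delta$-components *clusters*. A cluster is *small* if it has at most $k$ points and is a single $\Delta_r$-component. At most $2n/k$ clusters are not small. A small cluster $\Gamma$ satisfies $\Gamma-\Gamma\subseteq D$, and it has the following two properties.

**(P1)** As $\Gamma'$ runs over all clusters, no two of the polynomials $\beta(\mathbf x_{\Gamma'},\mathbf x_\Gamma)$ have an exponent in common.

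Indeed, their exponents lie in $\Gamma'+\Gamma$. An equality $i+j=i'+j'$ with $i,i'\in W$ and $j,j'\in\Gamma$ gives $i-i'\in D\subseteq\Delta$, so that $i$ and $i'$ belong to the same cluster.

**(P2)** Suppose that $\beta(\mathbf x,\mathbf x_\Gamma)\ne0$, and let $\nu(\Gamma)$ be its order. Then $\nu(\Gamma)-\Gamma\subseteq\Sigma$. Moreover, $\beta(\mathbf x_{\Gamma'},\mathbf x_\Gamma)$ has order greater than $\nu(\Gamma)$ for every cluster $\Gamma'$ not containing $0$.

For the first assertion, observe that for $j\in\Gamma$ the polynomial

$$t^{-j}\beta(\mathbf x,\mathbf x_\Gamma)=t^{-j}(V_\Gamma U+U_\Gamma V-Q_\Gamma P-P_\Gamma Q)$$

lies in the span defining $\Sigma$. For the second, (P1) shows that the order is at least $\nu(\Gamma)$. Equality would give $\nu(\Gamma)=i+j$ with $i\in\Gamma'$ and $j\in\Gamma$. Then $i\in\Sigma\subseteq\Delta$, so $i$ would lie in the cluster of $0$.

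Define the *weight* of a cluster to be $|\Gamma\cap S|+|\Gamma\cap(L-S)|$. This is the total number of terms in $U_\Gamma$ and $V_\Gamma$, and the weights add up to $2N$. Call a cluster *hidden* if it is small and has weight at most $1$. The cluster of $0$ is not hidden, because $0$ and $L$ both belong to $S$.

**(P3)** If $\Gamma$ is hidden, then $\beta(\mathbf x,\mathbf x_\Gamma)\ne0$.

Suppose otherwise. By (P1), $\beta(\mathbf x_\Gamma,\mathbf x_\Gamma)=0$, so $P_\Gamma Q_\Gamma=U_\Gamma V_\Gamma=0$. Each side of

$$V_\Gamma U+U_\Gamma V=Q_\Gamma P+P_\Gamma Q$$

then has at most one nonzero summand. Since $\mathbf x_\Gamma\ne0$, each side has exactly one. Thus a monomial times $U$ or $V$ equals a polynomial times $P$ or $Q$. Because $U,V,P,Q$ all have order $0$ and degree $L$, that polynomial is a monomial with the same exponent. This makes $P$ or $Q$ a scalar multiple of $U$ or $V$, contradicting Part 2.

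### Part 4: Recovering the hidden clusters

The numbers $\nu(\Gamma)$ of different hidden clusters are distinct. Otherwise, by (P2), points of two clusters would differ by an element of $\Sigma-\Sigma=\Delta$. List the hidden clusters as $\Gamma_1,\dots,\Gamma_h$ so that $\nu_i=\nu(\Gamma_i)$ increases. Put $E_i=\nu_i-\Gamma_i\subseteq\Sigma$. Let $W_0$ be the union of the other clusters, and let

$$\mathbf y_i=\mathbf x_{W_0}+\sum_{l<i}\mathbf x_{\Gamma_l}=\mathbf x-\sum_{l\ge i}\mathbf x_{\Gamma_l}.$$

Since $\beta(\mathbf x,\mathbf x)=0$,

$$\beta(\mathbf y_i,\mathbf y_i)=-2\sum_{l\ge i}\beta(\mathbf x,\mathbf x_{\Gamma_l})+\sum_{l,l'\ge i}\beta(\mathbf x_{\Gamma_{l'}},\mathbf x_{\Gamma_l}).$$

The first sum has order exactly $\nu_i$. By (P2), each term of the second has order greater than $\nu_l\ge\nu_i$. Hence

$$\beta(\mathbf y_i,\mathbf y_i)\ \text{ has order }\ \nu_i.\tag{9}$$

Call $(\Sigma,W_0,E_1,\dots,E_h)$ the *record* of $S$. It determines $n=|W_0|+\sum|E_i|$. We claim that at most $2^{10n}$ patterns have a given record.

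Introduce a variable $\xi_j\in\mathbb K^4$ for each $j\in W_0$, and a variable $\xi_{l,e}\in\mathbb K^4$ for each $l$ and each $e\in E_l$. These make $4n$ scalar variables. To arbitrary integers $(\nu_1,\dots,\nu_{i-1})$ assign the Laurent polynomial $\beta(\mathbf y,\mathbf y)$, where

$$\mathbf y=\sum_{j\in W_0}\xi_jt^j+\sum_{l<i}\sum_{e\in E_l}\xi_{l,e}\,t^{\nu_l-e}.$$

This assignment depends only on the record, and its coefficients are quadratic in the variables. By (9), the true sequence $(\nu_1,\dots,\nu_h)$ is produced by the point $\xi_j=\mathbf x_j$, $\xi_{l,e}=\mathbf x_{\nu_l-e}$. Since $h\le n$, the lemma leaves at most $2^{4n}\binom{4n+h}{h}\le2^{9n}$ possible sequences. Each determines

$$W=W_0\cup\bigcup_i(\nu_i-E_i),$$

and $S$ is one of the $2^n$ subsets of $W$. This proves the claim.

### Part 5: Counting the records

The reflection $j\mapsto L-j$ permutes the clusters and preserves smallness and weight. Hence $W_0=L-W_0$. Choose one point, called a *root*, from each of the following:

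- every cluster that is not small;
- every small cluster in $W_0$ that is its own reflection;
- one member of every pair of distinct small clusters in $W_0$ that are reflections of each other.

There are at most $2n/k\le\epsilon N/4$ roots of the first kind. There are at most $|D|\le c$ of the second kind, since such a root $j$ satisfies $L-2j\in D$. There are at most $N/2$ of the third kind, since each pair has total weight at least $4$.

For large $N_0$ the number of roots is therefore at most $\rho=(1+\epsilon)N/2$. The number of possible sets of roots is at most

$$\sum_{i\le\rho}\binom{L+1}{i}\le\left(\frac{e(L+1)}{\rho}\right)^{\rho}\le\left(\frac{4eL}{N}\right)^{\rho}.$$

There are at most $(cL)^c$ choices of $\Sigma$, and $\Sigma$ determines $\Delta$. Starting from the roots, search their clusters in breadth-first order. At each point visited, note which elements of $\Delta$ lead to a point of $W$. These notes take at most $n|\Delta|$ bits. Together with the roots they determine the rooted clusters and hence, by reflection, $W_0$. Finally, the list $E_1,\dots,E_h$ takes at most $n|\Sigma|$ bits.

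Since $n\le4\lambda N$, these counts and Part 4 give

$$E_\lambda(L,N)\le(cL)^c\,c^N(4eL/N)^{\rho}\le c_1^N\,(L/N)^{\rho+c_1},$$

where $c_1$ depends only on $\lambda$ and $\epsilon$. For large $N_0$ we have $c_1\le\epsilon N/4$ and $c_1\le(L/N)^{\epsilon/4}$. The upper bound follows.

### Part 6: The lower bound

Let $m=\lfloor N/2\rfloor$. Let $T$ consist of $0$, $L-1$, any $m-2$ multiples of $3$ in $[3,L-4]$, and also $1$ if $N$ is odd. Then $S=T\cup(T+1)$ is a pattern, and different choices give different patterns.

In Eq. (7) take $s=1$, let $\chi$ be the indicator function of $J_0$, and let $\mu=\delta_0+\sum_{j\in T}\delta_j$. Both $f$ and $g$ have pattern $S$, and $B=\emptyset$. The function $f$ has height $2$ in both end cells, whereas $g$ has height $4$ in $J_0$. They are not equivalent, so $S$ is not regular. Thus, for large $N_0$,

$$E_\lambda(L,N)\ge\binom{\lfloor(L-4)/3\rfloor}{m-2}\ge\left(\frac{L}{2N}\right)^{N/2-3}\ge\left(\frac LN\right)^{(1/2-\epsilon)N}.$$

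This proves Theorem 2.
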